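\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Periodicity Is What You Need}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Catastrophic forgetting is often described as a price that every optimisation method has to pay, and rehearsing old tasks as the natural remedy. This paper determines exactly when that remedy works for plain fine-tuning with convex losses. We consider a linear or kernel model and finitely many tasks with a common solution, each trained to convergence by gradient descent and revisited infinitely often. We prove that a task order makes forgetting vanish for every such family of tasks if and only if, after merging consecutive repetitions, it is eventually periodic. Under a periodic order, all predictions converge to those of a common solution. Under any other order, however frequent the rehearsal, there are tasks in an infinite-dimensional feature space for which one fixed example is learned and then forgotten by a constant amount infinitely many times. Additionally, we show that drawing $T$ tasks uniformly at random gives a worst-case expected forgetting of order $\min\{1,\sqrt{T/k}\}$ after $k$ sessions, in contrast with the rate $1/k$ known for least squares.
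\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{ne} of the oldest goals of Artificial Intelligence is an agent that keeps learning without losing what it already knows. The usual way to teach a model a new task is \emph{fine-tuning}: start from the current weights and minimise the new loss by gradient descent. This can destroy the performance on earlier tasks, an effect known as catastrophic forgetting~\cite{mc89}. Ibias~\cite{ibias25} has recently argued that the effect is inherent to optimisation methods, and that remedies such as rehearsal~\cite{robins95} can soften it but never remove it.

Taken literally, the claim is too strong. A linear model trained on two tasks with mutually orthogonal inputs forgets nothing. However, there is a real question behind it. Suppose that the model is able to solve all the tasks at once, that every loss is convex, and that every task is rehearsed again and again. Does fine-tuning eventually stop forgetting? For least squares it does, because there training a task is an orthogonal projection. For other convex losses training is not a projection, and the classical convergence theory does not apply.

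This paper answers the question for every task order. It proves that \emph{an order makes forgetting vanish for all compatible convex tasks if and only if it is eventually periodic}, once consecutive repetitions of a task are merged. Thus, what protects the model is the exact repetition of the schedule, and frequent rehearsal is no substitute for it. For example, repeating the epoch $1,2,3$ forever is safe. If we use the epoch $1,3,2$ instead whenever the epoch number is a power of two, the order is no longer safe: on suitable tasks the model forgets the same example, by the same amount, infinitely often.

Additionally, this paper studies random orders, which the tasks cannot anticipate. They make forgetting vanish almost surely, and we find their worst-case rate up to constant factors.

Section~\ref{sec:relwork} reviews earlier work. Section~\ref{sec:opt} defines fine-tuning and shows which trajectories it can follow. Section~\ref{sec:forg} proves the characterisation, and Section~\ref{sec:alt} treats random orders. Section~\ref{sec:disc} discusses the scope of the results, and Section~\ref{sec:conc} concludes.

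\section{Related Work}\label{sec:relwork}
Solving several problems by attending to one at a time is an old idea. Amemiya and Ando~\cite{aa65} proved that projections onto finitely many closed subspaces of a Hilbert space, each used infinitely often, converge weakly to a common point in any order. For convex sets, weak convergence holds in cyclic order~\cite{bregman65} and, more generally, when every set is revisited within a bounded number of steps~\cite{browder67}. Unrestricted orders are studied in~\cite{dr92,bk22}. Convergence in norm can fail~\cite{hundal04,km14}. The theory of continual learning has grown from these results along three lines.

The first line studies least squares. Evron et al.~\cite{evron22} identified fine-tuning with a product of projections, bounded its forgetting under cyclic and random orders, and proposed to call forgetting catastrophic when it does not tend to zero. We adopt that criterion. The cyclic bounds were sharpened in~\cite{swartworth23}. For random orders, a series of improvements~\cite{evron25,attia25} led to the optimal dimension-free rate $O(1/k)$~\cite{dd26}.

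The second line allows other convex losses, but changes the learner. Vanishing regularisation turns linear classification into projections onto convex sets~\cite{evron23}, for which random orders give the rate $1/k$ up to logarithms~\cite{sk26}. Other works take one proximal step~\cite{cd25} or a fixed number of gradient steps~\cite{jung25} per task. For such learners, a session that makes little progress towards a common solution barely moves the weights. Complete training has no such property: it can move the weights a long way while making almost no progress.

The third line gives negative results. Forgetting can be maximal when the number of distinct tasks grows~\cite{evron22}, and it can persist with two tasks when their solution sets are not convex~\cite{sbes26}.

To our knowledge, plain fine-tuning on a fixed family of general convex tasks had not been settled, even in cyclic order. Our proofs borrow several ideas. Steering an iteration slowly along a sphere goes back to the counterexamples of Baillon~\cite{baillon78} and Hundal~\cite{hundal04}, and realising a single self-contracted curve as a convex gradient flow appears in~\cite{dl19}. The semicircles in the proof of Theorem~\ref{thm:neg} adapt a standard lifting from discrete geometry~\cite{bc02}. In Theorem~\ref{thm:pos}, the comparison of successive weak limits follows~\cite{dr92,bk22}, and the averaging is in the spirit of the nonlinear ergodic theorem~\cite{baillon75}.

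\section{Optimisation Methods}\label{sec:opt}
Let us start with the objects of study. The weights $\theta$ and the feature vectors $x$ belong to a separable real Hilbert space $\Hs$, and the prediction is $\ip{x}{\theta}$. This covers linear and kernel models. Weak convergence of the weights means that the prediction for every $x$ converges. We write $u_+=\max\{u,0\}$.

\begin{definition}
A \emph{task} is a probability distribution over examples $(x,y)\in\Hs\times\mathbb{R}$ with $\|x\|\le1$, together with a measurable function $\ell(u,y)\ge0$ that is convex in $u$ with a $1$-Lipschitz derivative. Its loss is $f(\theta)=\E\,\ell(\ip{x}{\theta},y)$. It is a \emph{hinge task} if $\ell(u,y)=\frac12(y-u)_+^2$. Tasks $f_1,\dots,f_T$, with $T\ge2$, are \emph{compatible} if the sets $Z_i=\{\theta:f_i(\theta)=0\}$ have a nonempty intersection $Z$.
\end{definition}

The losses of compatible tasks are convex and have $1$-Lipschitz gradients. Fix a step size $\eta\in(0,1]$ and let $G_i(\theta)=\theta-\eta\nabla f_i(\theta)$. We use three standard facts~\cite[Chs.~5 and~18]{bc17}: the map $G_i$ is nonexpansive (that is, $1$-Lipschitz), its iterates converge weakly to a point of $Z_i$, and
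\begin{equation}\label{eq:smooth}
\ip{\nabla f_i(\theta)}{\theta-z}\ge f_i(\theta)+\tfrac12\|\nabla f_i(\theta)\|^2\qquad\text{for all }z\in Z_i .
\end{equation}

\begin{definition}
A \emph{session} on task $i$ replaces $\theta$ with the weak limit $S_i(\theta)$ of $G_i^n(\theta)$. An \emph{order} is a sequence $c_1,c_2,\dots$ in $\{1,\dots,T\}$ in which every task occurs infinitely often. \emph{Fine-tuning} from $\theta_0$ produces the weights $\theta_k=S_{c_k}(\theta_{k-1})$.
\end{definition}

\begin{lemma}\label{lem:basic}
The map $S_i$ is nonexpansive, takes values in $Z_i$, and fixes every point of $Z_i$. For all $z\in Z_i$,
\begin{equation}\label{eq:fejer}
\|S_i(\theta)-z\|^2\le\|\theta-z\|^2-2\eta f_i(\theta).
\end{equation}
In particular, $\sum_{k\ge0}f_{c_{k+1}}(\theta_k)\le\|\theta_0-z\|^2/(2\eta)$ for all $z\in Z$.
\end{lemma}
\begin{proof}
Each $G_i^n$ is nonexpansive and fixes $Z_i$. Both properties pass to $S_i$, because the norm is weakly lower semicontinuous. Expanding the square and using \eqref{eq:smooth} gives \eqref{eq:fejer} with $G_i$ in place of $S_i$. Later steps do not increase the distance to $z$, so \eqref{eq:fejer} follows. The last claim is a telescoping sum.
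\end{proof}

Hence, a second consecutive session on the same task does nothing. The \emph{reduced} order is obtained by merging such repetitions, so that $c_{k+1}\ne c_k$ for all $k$.

Now, let us see how much freedom a session has. The next lemma turns curves into tasks, provided that each curve moves towards the other curves of its task.

\begin{lemma}\label{lem:real}
Let $\gamma_k:[0,\pi]\to\Hs$ be finitely or countably many $C^1$ curves on the unit sphere, labelled with tasks $c_k$ and partitioned into finite groups. Assume that, whenever $c_k=c_l$,
\begin{enumerate}
\item[(a)] $\ip{\gamma_k(\phi)}{\gamma_l(\phi')}\le\frac12$ if $k\ne l$;
\item[(b)] $\ip{\dot\gamma_k(\phi)}{\gamma_l(\phi')}\ge0$ if $\phi'\ge\phi$, or if $k$ and $l$ are in different groups.
\end{enumerate}
Let $e_i$ be a vector of norm at most $1$ orthogonal to all curves labelled $i$. Let $\rho_k:[0,\pi]\to[\frac34,1]$ be affine and strictly decreasing, put $\Gamma_k=\rho_k\gamma_k$, and let $\varepsilon_k>0$. Then there are hinge tasks with $0\in Z$, such that task $i$ gives probability at least $\frac12$ to the example $(e_i,0)$ and, for all $k$ and all $\eta\in(0,1]$,
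\[
\|S_{c_k}(\Gamma_k(0))-\Gamma_k(\pi)\|\le\varepsilon_k .
\]
\end{lemma}
\begin{proof}
Let us fix a task and consider only its curves. Since $\dot\gamma_k\perp\gamma_k$,
\[
\ip{\dot\Gamma_k(\phi)}{\Gamma_l(\phi')-\Gamma_k(\phi)}
=\rho_k(\phi)\rho_l(\phi')\ip{\dot\gamma_k(\phi)}{\gamma_l(\phi')}
+|\dot\rho_k|\big(\rho_k(\phi)-\rho_l(\phi')\ip{\gamma_k(\phi)}{\gamma_l(\phi')}\big).
\]
In the cases covered by (b), this is at least $|\dot\rho_k|/4$ when $l\neq k$, and at least $\dot\rho_k^2(\phi'-\phi)$ when $l=k$. The first bound also holds with the origin in place of $\Gamma_l(\phi')$.

For each group choose a large integer $M$, and put $\phi_m=m\pi/M$. For $k$ in the group and $1\le m\le M$, consider the chord from $\alpha=\Gamma_k(\phi_{m-1})$ to $\beta=\Gamma_k(\phi_m)$, and the half-space $\{z:\ip{\beta-\alpha}{z-\beta}\ge0\}$. The group is finite, so $(\beta-\alpha)M/\pi-\dot\Gamma_k(\phi_m)\to0$ uniformly as $M\to\infty$. By the first bound, for large $M$ the half-space contains the origin and all curves of other groups. It also contains $\Gamma_l(\phi')$ for every other $l$ in the group and every $\phi'\ge\phi_{m-1}$, because such a point is within $O(1/M)$ of one with $\phi'\ge\phi_m$.

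It contains $\Gamma_k(\phi')$ for $\phi'\ge\phi_m$ too. Indeed, $\dot\Gamma_k$ is continuous and never zero, so there is $\tau>0$ such that its values at parameters at most $2\tau$ apart have a positive inner product. Take $\pi/M\le\tau$. If $\phi'-\phi_m\le\tau$, the claim follows by integration. Otherwise it follows, for large $M$, from the second bound.

List the chords $[\alpha_j,\beta_j]$ group by group, and within each group by increasing $m$. We have shown that the half-space $H_j$ of chord $j$ contains the origin, every later chord, and every terminal point $\Gamma_l(\pi)$. With $e$ the vector given for this task, define
\[
f(\theta)=\tfrac14(-\ip{e}{\theta})_+^2+\tfrac12\sum_j\mu_j\operatorname{dist}(\theta,H_j)^2,
\]
where $\mu_1=\frac14$ and $0<\mu_{j+1}\le\mu_j/2$. Each distance has the form $(y_j-\ip{x_j}{\theta})_+$ with $\|x_j\|=1$. Thus $f$ is a hinge task, with the unused probability placed on the example $(0,0)$. It vanishes at the origin and at every terminal point.

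Let $G$ be its gradient step, and let $u_n=\beta_j+(1-\eta\mu_j)^n(\alpha_j-\beta_j)$, a point of chord $j$. At $u_n$, the first term of $f$ and the terms before $j$ have zero gradient. Term $j$ has gradient $\mu_j(u_n-\beta_j)$. The later terms contribute a vector of norm at most $2\mu_{j+1}$, since $\|u_n\|\le1$ and every half-space contains the origin. Hence $\|G(u_n)-u_{n+1}\|\le2\eta\mu_{j+1}$. As $G$ is nonexpansive, for $L_j>0$ and $n=\lceil L_j/(\eta\mu_j)\rceil$ we get
\[
\|G^n(\alpha_j)-\beta_j\|\le2\exp(-L_j)+2\mu_{j+1}(L_j/\mu_j+1).
\]
Recursively, choose $L_j$ large and then $\mu_{j+1}$ small, so that this is at most $\varepsilon_k/M$, where $\Gamma_k$ is the curve of chord $j$. These choices do not depend on $\eta$. Following the $M$ chords of $\Gamma_k$ in turn, some iterate $G^n(\Gamma_k(0))$ is within $\varepsilon_k$ of $\Gamma_k(\pi)$. This point is fixed by $G$, so all later iterates and their weak limit are within $\varepsilon_k$ of it as well.
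\end{proof}

In other words, convex tasks can steer the weights along prescribed routes while hardly reducing their distance to a common solution.

\section{Catastrophic Forgetting}\label{sec:forg}
A task has zero loss at the end of each of its sessions. Therefore, any loss that it shows later has been caused by the other tasks.

\begin{definition}
The \emph{forgetting} after session $k$ is $F(\theta_k)=\frac1T\sum_{i=1}^Tf_i(\theta_k)$. It is \emph{catastrophic} if it does not tend to zero. An order is \emph{safe} if $F(\theta_k)\to0$ for every $\Hs$, all compatible tasks, and every $\theta_0$.
\end{definition}

We first prove that orders without a period are unsafe, and then that periodic ones are safe. In this section, $C$ denotes positive absolute constants that may change from line to line. They depend neither on $T$ nor on the order.

The plan for the first part is the following. To use Lemma~\ref{lem:real}, we want a bounded sequence of points such that the displacement in each session has a nonnegative inner product with the initial and final points of all sessions on the same task. The sequence must also return infinitely often to one fixed direction. We build it from tent functions on the real line. A wide tent drifts to the right forever. A narrow tent is launched repeatedly from one place, catches up with the wide one, and fades away on its slope. Each fading violates the required inequalities by a bounded total amount. We compensate with vectors that record the recent history of the order, and we can discard these vectors afterwards because the order has no period.

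\subsection{Moving Tents}
A \emph{pair} is a set of two tasks. A \emph{context} is $\omega=(J,\kappa)$, where $J$ is a pair and $\kappa$ maps pairs to $\{0,\dots,4\}$. Later, $J$ will hold the last and the next task, and $\kappa(J')$ will measure how long the order stays inside $J'$. A \emph{node} $p$ consists of an \emph{age} $a\in\{1,2,\dots\}$, a context $(J_p,\kappa_p)$, and a shape $g_p$, which is either \emph{narrow}, $g_p(u)=(1-|u|)_+$, or \emph{wide}, $g_p(u)=(12-|u|)_+$. There are finitely many nodes of each age.

Split the ages into consecutive blocks numbered $j_0,j_0+1,\dots$, where $j_0\geq 10$ is a large absolute constant. Block $j$ has $N_j=(jQ_j)^8$ ages, where $Q_j$ is one plus the number of nodes in earlier blocks. Write $j(p)$ for the block of $p$, and put
\[
\delta_j=\frac1{jN_j},\qquad \Delta_a=\delta_j\ \text{ for $a$ in block $j$},\qquad t_a=\Delta_1+\dots+\Delta_a .
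\]
The \emph{position} of a node of age $a$ is $t_a$. Block $j$ advances the position by $1/j$, so $t_a\to\infty$. Also $N_{j+1}\ge(jN_j)^8$. In particular $\delta_{j+1}\le\delta_j/8$, and $\Delta_a\le\frac1{10}$ is nonincreasing and tends to zero.

A \emph{move} $p\to p'$ consists of two nodes of the same shape, with ages $a-1$ and $a$. It is \emph{held for} a pair $J$ if $\kappa_p(J)=\kappa_{p'}(J)+1$.

\begin{lemma}\label{lem:tents}
There are vectors $w_p$ and $w_p^*$ in a separable Hilbert space such that, for all nodes $p,q$ and all moves $p\to p'$ into an age $a$:
\begin{enumerate}
\item[(i)] $0\le\ip{w_p}{w_q}\le C$ and $\|w_p\|^2\ge\frac23$. The inner product is zero if the positions differ by at least $24$, or by at least $2$ when both nodes are narrow.
\item[(ii)] $\ip{w_{p'}-w_p}{w_q}\ge-C\Delta_a$, and this inner product is nonnegative if the move is held for $J_q$.
\item[(iii)] $\ip{w_{p'}-w_p}{w_q}\ge\Delta_a/2$ if the move is narrow, $q$ is wide, and the position of $q$ minus that of $p$ lies in $[2,10]$.
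\item[(iv)] The $w_p^*$ are pairwise orthogonal, $\|w_p^*\|\le1/\delta_{j(p)}$, and $\ip{w_p^*}{w_q}$ is $1$ if $p=q$ and $0$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
For $p$ of age $a$, let $\hat g_p=g_p(\cdot-t_a)\in L^2(\mathbb{R})$. For $q$ of age $b$ we have $\ip{\hat g_p}{\hat g_q}=K(t_b-t_a)$, where $K=g_p*g_q$. Each of the three possible functions $K$ is even, nonnegative, Lipschitz, and nonincreasing on $[0,\infty)$. Its second derivative $g_p'*g_q'$ is bounded, so $|K'(u)|\le C|u|$. Moreover, $K(0)\ge\frac23$, $K(1)\ge\frac16$ and $K(24)=0$. For two narrow shapes $K(2)=0$, and for different shapes $K(u)=12-u$ on $[1,11]$.

We now adjust the inner products between different blocks. For $j(p)<j(q)$, let
\[
\Lambda(p,q)=K(t_{b+\kappa_q(J_p)}-t_a)-K(t_b-t_a),\qquad\text{so that }|\Lambda(p,q)|\le C\delta_{j(q)}.
\]
Take new orthonormal vectors $e_q$ and $e_{q,j}$, orthogonal to $L^2(\mathbb{R})$, and define
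\[
u_q=\hat g_q+\delta_{j(q)}e_q+\sum_{j>j(q)}N_j^{-1/4}e_{q,j}+N_{j(q)}^{1/4}\sum_{p:\,j(p)<j(q)}\Lambda(p,q)\,e_{p,j(q)} .
\]
If $j(p)<j(q)$, the only new coordinate shared by $u_p$ and $u_q$ is $e_{p,j(q)}$. Hence
\begin{equation}\label{eq:far}
\ip{u_p}{u_q}=K(t_{b+\kappa_q(J_p)}-t_a).
\end{equation}
If $j(p)=j(q)=j$, then
\begin{equation}\label{eq:near}
|\ip{u_p}{u_q}-K(t_b-t_a)|\le\delta_j^2+\sum_{i>j}N_i^{-1/2}+CQ_jN_j^{1/2}\delta_j^2\le C\delta_j/j,
\end{equation}
because the sum is at most $2\delta_j^4$ and $Q_j\le N_j^{1/2}$. For large $j_0$, the right side is at most $\frac1{12}$. Thus, the vectors $u_p$ satisfy (i).

Now, let $p\to p'$ be a move into age $a$, let $j=j(p)$, and let $q$ have age $b$. We bound $X=\ip{u_{p'}-u_p}{u_q}$ in three cases.

\emph{Case $j(q)>j(p')$.} When $p$ is replaced with $p'$, the argument of $K$ in \eqref{eq:far} stays positive and decreases by at least $\Delta_a-4\delta_{j(q)}\ge\Delta_a/2$. So $X\ge0$. Under the hypotheses of (iii) we are in this case and both arguments lie in $[1,11]$, so $X\ge\Delta_a/2$.

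\emph{Case $j(q)<j(p)$.} By \eqref{eq:far},
\[
X=K(t_{a+\kappa_{p'}(J_q)}-t_b)-K(t_{a-1+\kappa_p(J_q)}-t_b).
\]
The arguments differ by at most $5\Delta_a$, so $X\ge-C\Delta_a$. They coincide if the move is held for $J_q$.

\emph{Case $j(q)\in\{j(p),j(p')\}$.} By \eqref{eq:far} and \eqref{eq:near}, each of the two inner products is within $C\delta_j/j$ of a value of $K$ whose argument is within $5\delta_j$ of $|t_b-t_{a-1}|\le1/j$. There $|K'|\le C/j$. Hence $X\ge-C_1\delta_j/j$ for an absolute constant $C_1$, and $\ip{u_{p'}}{u_q}\ge\frac1{12}$.

To repair the last case, let $r_1=1$ and $r_a=r_{a-1}(1+12C_1\delta_j/j)$, where $j$ is the block of $a-1$. Since $\sum_jN_j\delta_j/j=\sum_jj^{-2}$, we have $1\le r_a\le C$. For $q$ of age $b$, put $w_q=r_bu_q$ and $w_q^*=e_q/(r_b\delta_{j(q)})$. Then (i) and (iv) hold, and
\[
\ip{w_{p'}-w_p}{w_q}=r_{a-1}r_b\big(X+12C_1(\delta_j/j)\ip{u_{p'}}{u_q}\big).
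\]
The three cases now give (ii) and (iii).
\end{proof}

\subsection{Orders Without a Period}
In the next two lemmas, the order is reduced and not eventually periodic. The first one builds the vectors that record its history.

\begin{lemma}\label{lem:history}
For every finite interval $I$ of sessions there is an integer $D(I)>\max I$ with the following property. Given numbers $\nu_k\ge0$ for $k\in I$, there are vectors $h_k$, equal to zero unless $\min I\le k<D(I)$, such that:
\begin{enumerate}
\item[(i)] $\|h_k\|\le1+4\sum_{i\in I}\nu_i$ and $\ip{h_k}{h_l}\ge0$, and $\ip{h_k}{h_l}=0$ if $c_k\ne c_l$.
\item[(ii)] If $k\ne l$ and $c_k=c_l$, then $\ip{h_k}{h_l}-\ip{h_{k-1}}{h_{l-1}}$ is nonnegative, and it is at least $2\nu_k$ when $k,l\in I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Shift the indices so that $I=\{1,\dots,M\}$, and let $N=2M$. Take orthonormal vectors $e[s,i,\sigma]$, indexed by an integer $s$, a task $i$ and a word $\sigma$. Put $\tilde h_k=0$ for $k\le0$, and for $k\ge1$ put
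\[
\tilde h_k=N^{-1/2}\sum_{s=k-N+1}^{k}e[s,\;c_k,\;c_{k-s+1}\cdots c_k],
\]
where the word is empty if $s\le0$. These are unit vectors, and they are orthogonal when $c_k\ne c_l$. Let $L(k,l)$ be the length of the longest common suffix of $c_1\cdots c_k$ and $c_1\cdots c_l$. If $k,l\ge1$ and $c_k=c_l$, counting the shared coordinates gives
\begin{equation}\label{eq:hist}
\ip{\tilde h_k}{\tilde h_l}=\big(N-\max\{k,l\}+L(k,l)\big)_+/N .
\end{equation}
This is at least $\frac12$ when $k,l\in I$. Since $L(k,l)=L(k-1,l-1)+1$, it is also at least $\ip{\tilde h_{k-1}}{\tilde h_{l-1}}$.

Suppose that \eqref{eq:hist} is positive for some $l<k$, and let $d=k-l$. Then $d\le k-L(k,l)<N$, and $c_i=c_{i-d}$ whenever $N\le i\le k$. The order is not eventually periodic, so for each $1\le d<N$ this equality fails at some $i_d\ge N$. Let $D(I)=\max_di_d$. Then every $\tilde h_k$ with $k\ge D(I)$ is orthogonal to all the others. We replace these vectors with zero, which changes no inner product between distinct indices.

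Finally, let $h_k=b_k\tilde h_k$ with $b_k=1+4\sum_{i\in I,\,i\le k}\nu_i$. Property (i) is clear. The difference in (ii) is at least $(b_kb_l-b_{k-1}b_{l-1})\ip{\tilde h_k}{\tilde h_l}$. This is nonnegative, and it is at least $4\nu_k\cdot\frac12$ when $k,l\in I$.
\end{proof}

The second lemma carries out the repeated launches.

\begin{lemma}\label{lem:episodes}
There are vectors $v_0,v_1,\dots$, numbers $\nu_k\ge0$, finite intervals $I_1,I_2,\dots$ with $\min I_{n+1}>D(I_n)$, a unit vector $e$, and a task $i^*$ such that:
\begin{enumerate}
\item[(i)] $\|v_k\|\le C$ and $\sum_{k\in I_n}\nu_k\le C$.
\item[(ii)] If $c_k=c_l$ and $v\in\{v_{l-1},v_l\}$, then $\ip{v_k-v_{k-1}}{v}$ is at least $-\nu_k$ when $k$ and $l$ lie in the same $I_n$, and it is nonnegative otherwise.
\item[(iii)] $\ip{v_k}{e}=-\frac14$ for infinitely many $k$, while $v_{k-1}$ and $v_k$ are orthogonal to $e$ whenever $c_k=i^*$.
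\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Contexts.} Call a session \emph{active} if it is one of three consecutive sessions on three distinct tasks. There are infinitely many, since otherwise the order would eventually have period two. List them as $k_1<k_2<\cdots$, and put $J_m=\{c_{k_m},c_{k_m+1}\}$. An inactive session $k\ge2$ has $c_{k-1}=c_{k+1}$, so
\begin{equation}\label{eq:junction}
\{c_k,c_{k+1}\}=J_m\qquad\text{for }k_m\le k<k_{m+1}.
\end{equation}
For a pair $J$, let $\kappa_m(J)$ be the number of initial terms of $c_{k_{m+1}},c_{k_{m+2}},\dots$ that lie in $J$. Any five successive active sessions include three distinct tasks, namely those that make the middle one active. So $\kappa_m(J)\le4$, and $\omega_m=(J_m,\kappa_m)$ is a context. For $m\ge2$,
\begin{equation}\label{eq:held}
c_{k_m}\in J\quad\Longrightarrow\quad\kappa_{m-1}(J)=\kappa_m(J)+1 .
\end{equation}
Fix a context $\omega^*$ that occurs infinitely often, and a task $i^*$ outside its pair. Let $p^*$ be the narrow node of age $1$ with context $\omega^*$. Let $e$ be a unit vector orthogonal to all vectors of Lemma~\ref{lem:tents}.

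\emph{Construction.} Let $W_m=w_q$, where $q$ is the wide node of age $m$ with context $\omega_m$, and let $W_0=0$. For an absolute constant $\lambda$ chosen below, put $V_m=\lambda W_m+B_m$. Then set $v_k=V_m$ for $k_m\le k<k_{m+1}$, and $v_k=0$ for $k<k_1$. The vectors $B_m$ are zero outside a sequence of disjoint episodes, which we define now.

Episode $n$ starts at an index $m_n$ with $\omega_{m_n}=\omega^*$ and $t_{m_n}\ge6$. For $m\ge m_n$, let $p_m$ be the narrow node of age $m-m_n+1$ with context $\omega_m$. The gap $t_m-t_{m-m_n+1}$ starts above $5$, changes by at most $\frac1{10}$ at each index, and tends to zero. Let $m_n'$ be the first index at which it is at most $5$. Let $P=p_{m_n'}$, and let $s_n$ be the position of $P$. Define
\[
B_{m_n}=\tfrac12w_{p^*}-\tfrac14e,\qquad B_m=w_{p_m}\quad\text{for }m_n<m\le m_n'.
\]
Next, let $\psi_m=\min\{1,(s_n+7-t_m)_+\}$, and let $m_n''$ be the first index with $\psi_m=0$. For $m_n'\le m\le m_n''$, define
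\[
B_m=\psi_mw_P+\xi_m,\qquad \xi_m=\sum_{q\text{ narrow}}\big(\psi_{m+\kappa_m(J_q)}-\psi_m\big)\ip{w_P}{w_q}\,w_q^* .
\]
The sum has finitely many nonzero terms. The two definitions agree at $m_n'$, because $\psi_m=1$ for $m\le m_n'+4$, and we have $B_{m_n''}=0$. Call $m$ \emph{fading} if $m_n'<m\le m_n''$. For such $m$ we have $t_m-s_n\in[4.9,7.1]$. By Lemma~\ref{lem:tents}(iv), $\xi_m$ is orthogonal to every $W_l$, and
\begin{equation}\label{eq:profile}
\ip{B_m}{w_q}=\psi_{m+\kappa_m(J_q)}\ip{w_P}{w_q}\ge0\qquad\text{for $q$ narrow and }m_n'\le m\le m_n''.
\end{equation}

Let us bound $\xi_m$. Let $j$ be the block of age $m_n'$. The nodes that contribute to $\xi_m$ have positions below $s_n+2$, so they lie in blocks before $j$. The sum of their $\|w_q^*\|^2$ is therefore at most $Q_j\delta_{j-1}^{-2}\le Q_j(jQ_j)^2\le1/\delta_j$. Hence $\|\xi_m\|\le C\Delta_{m+1}\delta_j^{-1/2}$. As $\Delta_m\le\delta_j$ for $m\ge m_n'$, any two fading indices $m,l$ of the episode satisfy
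\begin{equation}\label{eq:xi}
\|\xi_l\|\le C,\qquad\|\xi_m-\xi_{m-1}\|\,\|\xi_l\|\le C\Delta_m .
\end{equation}

Let $E_n=\{m\geq1:|t_m-s_n|\le25\}$, which contains the fading indices of episode $n$. Let $I_n$ be the interval of sessions from $k_{\min E_n}$ to $k_{1+\max E_n}$. Since $s_{n+1}\ge t_{m_{n+1}}-5$, we can choose $m_{n+1}>m_n''$ so large that $s_{n+1}>s_n+50$ and $\min I_{n+1}>D(I_n)$. This completes the construction.

\emph{Verification.} Let $m,l\ge1$ satisfy $c_{k_m}\in J_l$. We claim that
\begin{equation}\label{eq:claim}
\ip{V_m-V_{m-1}}{V_l}\ge
\begin{cases}-C\Delta_m&\text{if $m$ and $l$ lie in the same $E_n$,}\\ 0&\text{otherwise.}\end{cases}
\end{equation}
The left side equals $\lambda^2X_1+\lambda X_2+\lambda X_3+X_4$, where
\begin{align*}
X_1&=\ip{W_m-W_{m-1}}{W_l},&X_2&=\ip{W_m-W_{m-1}}{B_l},\\
X_3&=\ip{B_m-B_{m-1}}{W_l},&X_4&=\ip{B_m-B_{m-1}}{B_l}.
\end{align*}
By \eqref{eq:held}, every move from context $\omega_{m-1}$ to context $\omega_m$ is held for $J_l$. Thus, Lemma~\ref{lem:tents}(i) and (ii) give $X_1\ge0$, and also $X_2\ge0$ when $l$ is not fading. If $l$ is fading in episode $n$, then $X_2=\psi_l\ip{W_m-W_{m-1}}{w_P}$. This is at least $-C\Delta_m$, and it is zero unless $m\in E_n$. It remains to bound $\lambda X_3+X_4$.

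Suppose first that $m$ is not fading. Then $B_m-B_{m-1}$ is one of
\[
0,\qquad \tfrac12w_{p^*}-\tfrac14e,\qquad (w_{p'}-w_p)+\tfrac12w_{p^*}+\tfrac14e,\qquad w_{p'}-w_p,
\]
where $p\to p'$ is a narrow move, held for $J_l$, into some age $a$. So $X_3\ge0$.
\begin{itemize}
\item Let $l$ be not fading. The only possible negative term in the expansion of $X_4$ is $-\frac1{16}$, which comes from $e$. It always appears together with $\frac14\|w_{p^*}\|^2\ge\frac16$. So $X_4\ge0$.
\item Let $l$ be fading in episode $n$. By \eqref{eq:profile}, the only possible negative term in $X_4$ is
\[
\ip{w_{p'}-w_p}{B_l}=\psi'\ip{w_{p'}-w_p}{w_P}+(\psi'-\psi'')\ip{w_p}{w_P},
\]
where $\psi',\psi''\in\{\psi_l,\dots,\psi_{l+4}\}$. It can be negative only if $\ip{w_p}{w_P}\ne0$. In that case $|t_{a-1}-s_n|<2$, so $t_l-t_{a-1}\in[2,10]$ and $|\psi'-\psi''|\le4\Delta_l\le4\Delta_a$. Lemma~\ref{lem:tents}(ii) then gives $X_4\ge-C_2\Delta_a$, with $C_2$ absolute and independent of $\lambda$. Lemma~\ref{lem:tents}(iii) gives $X_3\ge\Delta_a/2$. We choose $\lambda=2C_2$, so that $\lambda X_3+X_4\ge0$.
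\end{itemize}

Suppose now that $m$ is fading in episode $n$. Then $X_3=(\psi_m-\psi_{m-1})\ip{w_P}{W_l}$. This is at least $-C\Delta_m$, and it is zero unless $l\in E_n$.
\begin{itemize}
\item If $l$ is not fading, then $X_4=0$ by \eqref{eq:profile}, because $m+\kappa_m(J_l)=m-1+\kappa_{m-1}(J_l)$.
\item If $l$ is fading in another episode, then $X_4=0$ by Lemma~\ref{lem:tents}(i) and (iv), because the positions of the nodes involved differ by more than $40$.
\item If $l$ is fading in episode $n$, then
\[
X_4=\psi_l\ip{B_m-B_{m-1}}{w_P}+(\psi_m-\psi_{m-1})\ip{w_P}{\xi_l}+\ip{\xi_m-\xi_{m-1}}{\xi_l}.
\]
Each term is at least $-C\Delta_m$, by \eqref{eq:profile} and \eqref{eq:xi}.
\end{itemize}
This proves \eqref{eq:claim}.

Finally, put $\nu_{k_m}=C\Delta_m$ for $m\in\bigcup_nE_n$, with the constant of \eqref{eq:claim}, and $\nu_k=0$ for all other $k$. The vectors $V_m$ are bounded by an absolute constant and $\sum_{m\in E_n}\Delta_m\le51$, which gives (i). In an inactive session $v_k=v_{k-1}$. By \eqref{eq:junction}, each of $v_{l-1}$ and $v_l$ is either zero or a vector $V_{m'}$ with $c_l\in J_{m'}$, and $m'\in E_n$ implies $l\in I_n$. So \eqref{eq:claim} gives (ii). Only the vectors $V_{m_n}$ have a component along $e$, and $i^*\notin J_{m_n}$, which gives (iii).
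\end{proof}

With these pieces we can build the tasks.

\begin{theorem}\label{thm:neg}
There is an absolute constant $\epsilon_0>0$ with the following property. If the reduced order is not eventually periodic, then there are hinge tasks in $\ell^2$ with $0\in Z$, an initial point with $\|\theta_0\|=1$, and a task $i^*$ such that, for every $\eta\in(0,1]$,
\[
f_{i^*}(\theta_k)\ge\epsilon_0\qquad\text{for infinitely many }k.
\]
A single fixed example accounts for this loss, and the prediction for it does not converge.
\end{theorem}
\begin{proof}
We may assume that the order is reduced. Take the objects of Lemma~\ref{lem:episodes}. Apply Lemma~\ref{lem:history} to each $I_n$, in mutually orthogonal new spaces, and let $h_k$ be the sum of the resulting vectors. At most one summand is nonzero, so $\|v_k\|^2+\|h_k\|^2\le R^2/2$ for an absolute constant $R$. As groups, take the intervals $[\min I_n,D(I_n)]$ and the remaining single sessions.

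Let $U$ be a linear isometry from the span of the $h_k$ into a new orthogonal space, and let $e_k',e_k''$ be further new orthonormal vectors. The total space is separable, so we identify it with $\ell^2$. Define
\[
z_k=(v_k+h_k+\sigma_k'e_k')/R,\qquad n_k=\big(U(h_k-h_{k-1})+\sigma_k''e_k''\big)/R,
\]
with $\sigma_k',\sigma_k''\ge0$ chosen so that $\|z_k\|=1$ and $\|n_k\|=\|z_k-z_{k-1}\|$. Join $z_{k-1}$ to $z_k$ by the semicircle
\[
\gamma_k(\phi)=(1-\tau)z_{k-1}+\tau z_k+\tfrac12\sin\phi\;n_k,\qquad\tau=\tfrac12(1-\cos\phi).
\]
Since $\tau(1-\tau)=\frac14\sin^2\phi$, this curve lies on the unit sphere.

Let us check the hypotheses of Lemma~\ref{lem:real}. For $k=l$ we have $\ip{\dot\gamma_k(\phi)}{\gamma_k(\phi')}=\frac14\|n_k\|^2\sin(\phi'-\phi)$, which gives (b). Now let $k\ne l$ and $c_k=c_l$, so that $|k-l|\ge2$. The two curves use disjoint sets of the vectors $e_i'$ and $e_i''$. The remaining part of $\gamma_k(\phi)$ has squared norm at most
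\[
\big((1-\tau)(\|v_{k-1}\|^2+\|h_{k-1}\|^2)+\tau(\|v_k\|^2+\|h_k\|^2)\big)/R^2\le\tfrac12,
\]
and the same holds for $\gamma_l$. This gives (a).

Put $\alpha=\ip{h_k}{h_l}$ and $\beta=\ip{h_{k-1}}{h_{l-1}}$. The mixed products $\ip{h_k}{h_{l-1}}$ and $\ip{h_{k-1}}{h_l}$ vanish by Lemma~\ref{lem:history}(i). Therefore
\[
4R^2\ip{\dot\gamma_k(\phi)}{\gamma_l(\phi')}=(2Y+\alpha-\beta)\sin\phi+(\alpha+\beta)\sin(\phi'-\phi),
\]
where $Y$ is a convex combination of $\ip{v_k-v_{k-1}}{v_{l-1}}$ and $\ip{v_k-v_{k-1}}{v_l}$. Lemmas~\ref{lem:history}(ii) and~\ref{lem:episodes}(ii) give $2Y+\alpha-\beta\ge0$. The second term is nonnegative if $\phi'\ge\phi$. If $k$ and $l$ are in different groups, then $\alpha=\beta=0$ and it vanishes. This gives (b).

By Lemma~\ref{lem:episodes}(iii), $e$ is orthogonal to all curves of task $i^*$. Apply Lemma~\ref{lem:real} with $e_{i^*}=e$ and the other $e_i$ equal to zero. Let $\rho_k$ decrease from $\frac34+2^{-k-1}$ to $\frac34+2^{-k-2}$, and let $\varepsilon_k=2^{-k}/(16R)$. Start from $\theta_0=z_0$. Each scaled curve begins where the previous one ends and sessions are nonexpansive, so $\|\theta_k-\rho_k(\pi)z_k\|\le1/(16R)$ for all $k$. For the infinitely many $k$ with $\ip{v_k}{e}=-\frac14$, we obtain
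\[
\ip{e}{\theta_k}\le-\frac3{16R}+\frac1{16R}=-\frac1{8R}.
\]
At these times the example $(e,0)$ contributes at least $\epsilon_0=1/(256R^2)$ to $f_{i^*}$. After every session on task $i^*$ that loss is zero, so $\ip{e}{\theta_k}\ge0$. Hence the prediction does not converge.
\end{proof}

This is a rigorous form of the claim that optimisation forgets. A common solution exists, every session reaches zero loss, and every task is rehearsed forever, but the same example keeps being lost.

\subsection{Periodic Orders}
Now, let us turn to the orders that Theorem~\ref{thm:neg} leaves out. The classical proofs for projections rely on $\|\theta_{k+1}-\theta_k\|\to0$, which is not available here. We use instead that two points of the trajectory a whole number of periods apart receive the same sequence of sessions.

\begin{theorem}\label{thm:pos}
If the reduced order is eventually periodic then, for all compatible tasks, every $\theta_0$ and every $\eta\in(0,1]$, the weights $\theta_k$ converge weakly to a point of $Z$, and $F(\theta_k)\to0$.
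\end{theorem}
\begin{proof}
After reducing the order and discarding finitely many sessions, it has a period $P$. Translate the space so that $0\in Z$. By Lemma~\ref{lem:basic}, $\|\theta_k-z\|$ converges for every $z\in Z$. In particular $\|\theta_k\|$ converges, and so does $\ip{\theta_k}{z}$ for every $z\in Z$.

Let $u_0$ be a weak cluster point of $(\theta_k)$. We show that $u_0\in Z$. After discarding fewer than $P$ further sessions, a diagonal argument gives multiples $k_i\to\infty$ of $P$ such that $\theta_{k_i+j}$ converges weakly to a point $u_j$ for every $j\ge0$. Lemma~\ref{lem:basic} gives $f_{c_{k+1}}(\theta_k)\to0$, and continuous convex functions are weakly lower semicontinuous. Hence $u_j\in Z_{c_{j+1}}$, and so
\[
\|\theta_{k_i+j+1}-u_j\|^2\le\|\theta_{k_i+j}-u_j\|^2 .
\]
Expanding and letting $i\to\infty$ gives $\ip{u_{j+1}-u_j}{u_j}\ge0$, that is,
\begin{equation}\label{eq:growth}
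\|u_{j+1}\|^2\ge\|u_j\|^2+\|u_{j+1}-u_j\|^2 .
\end{equation}
The $u_j$ are bounded, so $\|u_{j+1}-u_j\|\to0$.

Next, we show that $(u_j)$ converges in norm. Every period applies the same nonexpansive map, so $\|\theta_{(m+n)P}-\theta_{mP}\|$ is nonincreasing in $m$. Thus $\chi(n)=\lim_m\ip{\theta_{mP}}{\theta_{(m+n)P}}$ exists for every integer $n$, and $\chi$ is a positive definite sequence. By Herglotz's theorem, $\chi(n)=\int\zeta^n\,d\sigma(\zeta)$ for a finite positive measure $\sigma$ on the unit circle. For finitely many real coefficients $a_0,a_1,\dots$, weak lower semicontinuity of the norm gives
\[
\Big\|\sum_na_nu_{nP}\Big\|^2\le\lim_{i\to\infty}\Big\|\sum_na_n\theta_{k_i+nP}\Big\|^2=\int\Big|\sum_na_n\zeta^n\Big|^2d\sigma(\zeta).
\]
Fix $N$, and put $\bar u_n=\frac1N\sum_{s=0}^{N-1}u_{(n+s)P}$ and $A_N(\zeta)=\frac1N\sum_{s=0}^{N-1}\zeta^s$. For all $n,n'\ge0$,
\[
\|\bar u_n-\bar u_{n'}\|^2\le\int|\zeta^n-\zeta^{n'}|^2|A_N(\zeta)|^2\,d\sigma\le4\int_{\zeta\ne1}|A_N(\zeta)|^2\,d\sigma .
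\]
Since $\|u_{j+1}-u_j\|\to0$, we have $\|\bar u_n-u_{nP}\|\to0$. So the right side also bounds $\limsup_{n,n'\to\infty}\|u_{nP}-u_{n'P}\|^2$. It tends to zero as $N\to\infty$, by dominated convergence. Hence $(u_{nP})$ is a Cauchy sequence, and the whole sequence $(u_j)$ converges in norm to some $u_\infty$.

Every closed set $Z_i$ contains $u_j$ for infinitely many $j$, so $u_\infty\in Z$. Therefore $\ip{\theta_k}{u_\infty}$ converges. It follows that $\ip{u_j}{u_\infty}$ does not depend on $j$, and so it equals $\|u_\infty\|^2$. With \eqref{eq:growth}, this gives
\[
\|u_0-u_\infty\|^2=\|u_0\|^2-\|u_\infty\|^2\le0 .
\]
Thus $u_0=u_\infty\in Z$.

If $u$ and $u'$ are weak cluster points, both lie in $Z$. Then $\ip{\theta_k}{u-u'}$ converges, which forces $u=u'$. So the bounded sequence $(\theta_k)$ converges weakly to some $u\in Z$. Finally, almost every example of task $i$ has zero loss at $u$, so smoothness gives $f_i(\theta_k)\le\frac12\E\ip{x}{\theta_k-u}^2$. This tends to zero by dominated convergence.
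\end{proof}

Only the last two sentences use the form of the tasks. The weak convergence holds for arbitrary convex losses with $1$-Lipschitz gradients and a common minimiser. Theorems~\ref{thm:neg} and~\ref{thm:pos} together give our main result.

\begin{corollary}\label{cor:main}
An order is safe if and only if its reduced order is eventually periodic.
\end{corollary}

With two tasks every reduced order alternates, so every order is safe. With three or more, only countably many reduced orders are safe. No bound on the time between rehearsals can replace periodicity, unless it forces periodicity: in the unsafe example of the Introduction, every task occurs in any four consecutive sessions.

\section{Exploring Random Alternatives}\label{sec:alt}
The tasks of Theorem~\ref{thm:neg} are built with knowledge of the order. Hence, a natural alternative to periodicity is to draw the order at random after the tasks are fixed. This works, but more slowly than it does for projections.

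Let $q_{T,k}$ be the largest point probability of a binomial variable with $k-1$ trials and success probability $1-1/T$. The largest point probability of a binomial variable with variance $\sigma^2$ is $\Theta((1+\sigma^2)^{-1/2})$. Thus $q_{T,k}=\Theta(\min\{1,\sqrt{T/k}\})$, with absolute constants.

\begin{theorem}\label{thm:random}
Let $c_1,c_2,\dots$ be independent and uniform on $\{1,\dots,T\}$. For all compatible tasks and every $\theta_0$ within distance $1$ of $Z$, we have $F(\theta_k)\to0$ almost surely, and
\[
\E F(\theta_k)\le\frac{q_{T,k}}{2\eta}\qquad\text{for all }k\ge1.
\]
Conversely, for every $T\ge2$ and $k\ge1$ there are compatible hinge tasks and such a $\theta_0$ with $\E F(\theta_k)\ge q_{T,k}/192$ for every $\eta\in(0,1]$.
\end{theorem}
\begin{proof}
Let $\tilde\theta_n$ be the weights after $n$ sessions of the reduced order. By symmetry, $\theta_k=\tilde\theta_N$, where $N-1$ has the binomial distribution above and $N$ is independent of the reduced order. For $n\ge1$, the last task has zero loss at $\tilde\theta_n$ and the next task is uniform among the others. So the expected loss of the next task at $\tilde\theta_n$ is at least $\E F(\tilde\theta_n)$. Lemma~\ref{lem:basic} then gives $\sum_{n\ge1}\E F(\tilde\theta_n)\le1/(2\eta)$. This proves the almost sure convergence. It also proves the upper bound, because
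\begin{equation}\label{eq:mix}
\E F(\theta_k)=\sum_{n\ge1}\Pr(N=n)\,\E F(\tilde\theta_n).
\end{equation}

For the converse, let $n$ maximise $\Pr(N=n)$. Take orthonormal vectors $u_0$, $u_1$ and $b_\sigma$, where $\sigma$ ranges over the words of at most $n$ tasks with no consecutive repetition, including the empty word. If $|\sigma|<n$, let $z_\sigma=b_\sigma$. If $|\sigma|=n$ and $\sigma$ ends in task $i$, let $z_\sigma=(\sqrt3\,b_\sigma-u_{i\bmod2})/2$. For a nonempty word $\sigma$, let $\sigma^-$ be $\sigma$ without its last task, and label with that task the curve
\[
\gamma_\sigma(\phi)=\cos(\phi/2)\,z_{\sigma^-}+\sin(\phi/2)\,z_\sigma .
\]
Put all curves in one group. We have $\ip{\dot\gamma_\sigma(\phi)}{\gamma_\sigma(\phi')}=\frac12\sin((\phi'-\phi)/2)$. If $\sigma\ne\tau$ end in the same task, then the words $\sigma,\tau,\sigma^-,\tau^-$ are distinct. So the only inner product between endpoints of the two curves that can be nonzero is $\ip{z_\sigma}{z_\tau}\in\{0,\frac14\}$. Conditions (a) and (b) of Lemma~\ref{lem:real} follow.

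Apply that lemma with $e_i=u_{(i+1)\bmod2}$, with all tolerances equal to $1/(8n)$, and with $\rho_\sigma$ decreasing from $\frac34+2^{-|\sigma|-1}$ to $\frac34+2^{-|\sigma|-2}$. Start at the vector of the empty word. If the $n$-th task of the reduced order is $i$, then $\ip{u_{i\bmod2}}{\tilde\theta_n}\le-\frac38+\frac18=-\frac14$. So every task of the opposite parity has loss at least $\frac1{64}$. These are at least a third of the tasks. Hence $F(\tilde\theta_n)\ge\frac1{192}$ for every order, and \eqref{eq:mix} completes the proof.
\end{proof}

Thus, for a fixed step size, the worst-case rate of random rehearsal is $\Theta(\min\{1,\sqrt{T/k}\})$. The rates of order $1/k$, independent of $T$, that hold for least squares~\cite{dd26} and up to logarithms for convex projections~\cite{sk26} do not extend to fine-tuning.

\section{Discussion}\label{sec:disc}
Three aspects of these results deserve comment: the role of the loss, the role of the dimension, and the strength of the guarantees.

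First, the phenomenon cannot be seen with least squares. There, each session is an orthogonal projection onto an affine subspace, so the Amemiya--Ando theorem~\cite{aa65} gives weak convergence for every order. Making the squared loss one-sided is enough to lose every order that is not eventually periodic. Nonconvex solution sets, the cause of forgetting in~\cite{sbes26}, are not needed.

Secondly, Theorem~\ref{thm:neg} needs an infinite-dimensional feature space. In finite dimension, suppose that a subsequence of $(\theta_k)$ converges to $u\notin Z$. Advance each of its indices to just before the next session on a task with positive loss at $u$. By Lemma~\ref{lem:basic}, the distance to $u$ does not grow in the meantime, and this contradicts $f_{c_{k+1}}(\theta_k)\to0$. So in finite dimension forgetting vanishes under every order. The tasks of Theorem~\ref{thm:neg} are also worst-case ones: their examples have very unequal probabilities, their sessions are very long, and $\epsilon_0$ is small. The sessions need not be infinite, though. The proof of Lemma~\ref{lem:real} shows that the same forgetting occurs if each session is stopped after sufficiently many steps.

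Finally, safety is a statement about the limit. The tasks built for Theorem~\ref{thm:random} give constant forgetting at any prescribed session of any reduced order. Hence no deterministic order, periodic or not, has a rate that is uniform over tasks. Periodic and random rehearsal therefore give different guarantees. The first works even for tasks chosen with knowledge of the order, and the second has a uniform rate when the order is drawn independently of the tasks.

\section{Conclusions}\label{sec:conc}
Whether learning by optimisation must forget has often been asked as a question about the optimiser. For fine-tuning on compatible convex tasks, this paper has shown that the answer depends on the schedule. Forgetting vanishes for all such tasks exactly when the reduced order is eventually periodic, and every other order admits tasks on which a fixed example is forgotten infinitely often. Additionally, uniformly random orders remove forgetting at the worst-case rate $\min\{1,\sqrt{T/k}\}$.

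As future work, it would be useful to find conditions on the data under which periodic rehearsal has a rate. It would also be interesting to know which orders are safe for methods that carry a state between steps, such as momentum or adaptive step sizes, whose sessions need not be nonexpansive.

\begin{thebibliography}{99}
\bibitem{mc89} M.~McCloskey and N.~J. Cohen, ``Catastrophic interference in connectionist networks: The sequential learning problem,'' \emph{Psychology of Learning and Motivation}, vol.~24, 1989.
\bibitem{ibias25} A.~Ibias, ``Optimisation is not what you need,'' arXiv preprint, July 2025.
\bibitem{robins95} A.~Robins, ``Catastrophic forgetting, rehearsal and pseudorehearsal,'' \emph{Connection Science}, vol.~7, 1995.
\bibitem{aa65} I.~Amemiya and T.~Ando, ``Convergence of random products of contractions in Hilbert space,'' \emph{Acta Sci. Math. (Szeged)}, vol.~26, 1965.
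\bibitem{bregman65} L.~M. Bregman, ``The method of successive projection for finding a common point of convex sets,'' \emph{Soviet Math. Dokl.}, vol.~6, 1965.
\bibitem{browder67} F.~E. Browder, ``Convergence theorems for sequences of nonlinear operators in Banach spaces,'' \emph{Math. Z.}, vol.~100, 1967.
\bibitem{dr92} J.~M. Dye and S.~Reich, ``Unrestricted iterations of nonexpansive mappings in Hilbert space,'' \emph{Nonlinear Anal.}, vol.~18, 1992.
\bibitem{bk22} P.~A. Borodin and E.~Kopeck\'a, ``Weak limits of consecutive projections and of greedy steps,'' \emph{Proc. Steklov Inst. Math.}, vol.~319, 2022.
\bibitem{hundal04} H.~S. Hundal, ``An alternating projection that does not converge in norm,'' \emph{Nonlinear Anal.}, vol.~57, 2004.
\bibitem{km14} E.~Kopeck\'a and V.~M\"uller, ``A product of three projections,'' \emph{Studia Math.}, vol.~223, 2014.
\bibitem{evron22} I.~Evron, E.~Moroshko, R.~Ward, N.~Srebro, and D.~Soudry, ``How catastrophic can catastrophic forgetting be in linear regression?'' in \emph{COLT}, 2022.
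\bibitem{swartworth23} W.~Swartworth, D.~Needell, R.~Ward, M.~Kong, and H.~Jeong, ``Nearly optimal bounds for cyclic forgetting,'' in \emph{NeurIPS}, 2023.
\bibitem{evron25} I.~Evron, R.~Levinstein, M.~Schliserman, U.~Sherman, T.~Koren, D.~Soudry, and N.~Srebro, ``From continual learning to SGD and back: Better rates for continual linear models,'' arXiv:2504.04579, 2025.
\bibitem{attia25} A.~Attia, M.~Schliserman, U.~Sherman, and T.~Koren, ``Fast last-iterate convergence of SGD in the smooth interpolation regime,'' arXiv:2507.11274, 2025.
\bibitem{dd26} M.~Derezi\'nski and X.~Dong, ``How AI settled the complexity of the oldest SGD algorithm,'' arXiv:2606.29593, 2026.
\bibitem{evron23} I.~Evron et al., ``Continual learning in linear classification on separable data,'' in \emph{ICML}, 2023.
\bibitem{sk26} M.~Schliserman and T.~Koren, ``Near-optimal last-iterate convergence of SGD in the smooth interpolation regime,'' arXiv:2610.25469, 2026.
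\bibitem{cd25} X.~Cai and J.~Diakonikolas, ``Last iterate convergence of incremental methods and applications in continual learning,'' arXiv:2403.06873, 2024.
\bibitem{jung25} H.~Jung, H.~Cho, and C.~Yun, ``Convergence and implicit bias of gradient descent on continual linear classification,'' arXiv:2504.12712, 2025.
\bibitem{sbes26} M.~Schliserman, G.~Buzaglo, I.~Evron, and D.~Soudry, ``Convergence of continual learning in homogeneous deep networks,'' arXiv:2606.30559, 2026.
\bibitem{baillon78} J.-B. Baillon, ``Un exemple concernant le comportement asymptotique de la solution du probl\`eme $du/dt+\partial\varphi(u)\ni0$,'' \emph{J. Funct. Anal.}, vol.~28, 1978.
\bibitem{dl19} E.~Durand-Cartagena and A.~Lemenant, ``Self-contracted curves are gradient flows of convex functions,'' \emph{Proc. Amer. Math. Soc.}, vol.~147, 2019.
\bibitem{bc02} K.~Bezdek and R.~Connelly, ``Pushing disks apart: The Kneser--Poulsen conjecture in the plane,'' \emph{J. Reine Angew. Math.}, vol.~553, 2002.
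\bibitem{baillon75} J.-B. Baillon, ``Un th\'eor\`eme de type ergodique pour les contractions non lin\'eaires dans un espace de Hilbert,'' \emph{C. R. Acad. Sci. Paris S\'er. A}, vol.~280, 1975.
\bibitem{bc17} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.
\end{thebibliography}

\end{document}
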